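\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\begin{document}

\title{Five of the Six EFX Conditions for Chores and Three Agents,
  One of Them Secretive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Five of the Six EFX Conditions with a Secretive Agent}
\institute{}
\maketitle

\begin{abstract}
An allocation of chores to three agents is EFX if it meets six conditions, one
for each ordered pair of agents. For additive costs, it is open whether all six
can always be met. We show that five can, for any number of chores, and that
this is possible without knowing the preferences of one agent. Given only the
nonnegative additive costs of two agents, the chores can be divided into three
bundles such that the third agent may take whichever bundle it likes, and so
envies nobody. The two remaining bundles can then be assigned so that at most
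one EFX condition fails. If one does fail, the envy is directed at the agent who
chose, and it is at most twice the cost of the envious agent's cheapest chore,
where EFX allows once that cost. The factor two is optimal if the third agent is
to envy nobody, already for seven chores and even if that agent has a known
monotone cost function. We also deduce that three additive agents have an exact
EFX allocation if a cheapest chore of one of them is among the two costliest
chores of each of the others. The proofs use no computation.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In an allocation of indivisible chores, agent $i$ is \emph{envy-free up to any
item} (EFX) towards agent $j$ if dropping any one chore from its own bundle
leaves $i$ without envy for $j$. The allocation is EFX if this is true of every
ordered pair of agents. The notion comes from the study of goods
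\cite{Caragiannis}.

For additive costs, EFX allocations always exist for two agents, and He and Tao
showed that they can fail to exist for every number $n\geq4$ of agents
\cite{HeTao}. This leaves $n=3$. There, existence is known for up to six chores
by a theorem of Kobayashi, Mahara, and Sakamoto \cite{KMS}, and for seven and
eight chores by computer-assisted proofs of Zhang \cite{Zhang}, who asks for an
argument that works for any number of chores.

The step that Zhang carries out by hand uses an insertion lemma from \cite{KMS},
whose hypothesis says nothing about one of the three agents. This suggests a
question: how close can we come to EFX if we ignore one agent altogether? Such
an agent is called \emph{secretive}. The bundles have to be formed without
consulting it, and it then chooses first.

\subsection{Results}
\label{subsec:results}

We answer this question for three agents. The agents are $0$, $1$ and $2$, and
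agent $0$ is the secretive one. We write $c_i(S)$ for the cost of a set $S$ of
chores to agent $i$.

\begin{theorem}
\label{thm:main}
Let agents $1$ and $2$ have nonnegative additive costs over a finite set of
chores. Then the chores have a partition into three bundles with the following
property. Whichever bundle is chosen as $X_0$, the other two can be given to
agents $1$ and $2$, as $X_1$ and $X_2$, so that for a suitable naming
$\{i,k\}=\{1,2\}$,
\begin{align}
  c_k(X_k\setminus\{g\})&\leq\min\{c_k(X_0),c_k(X_i)\}
    &&\text{for every } g\in X_k, \label{eq:k}\\
  c_i(X_i\setminus\{g\})&\leq c_i(X_k)
    &&\text{for every } g\in X_i, \label{eq:ik}\\
  c_i(X_i\setminus\{g\})&\leq c_i(X_0\cup\{g\})
    &&\text{for every } g\in X_i. \label{eq:i0}
\end{align}
\end{theorem}

Let agent $0$ have any cost function and choose a cheapest bundle. Then agent
$0$ envies nobody, and by \eqref{eq:k} and \eqref{eq:ik} the EFX condition holds
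for every ordered pair except possibly $(i,0)$. For this pair, \eqref{eq:i0}
says that
\[
  c_i(X_i)-c_i(X_0)\leq 2\,c_i(g)\qquad\text{for every } g\in X_i,
\]
and EFX is the same inequality with $1$ in place of $2$. In particular, all envy
in the allocation disappears when any one chore is transferred from the envious
agent to the envied one (tEFX), and when the envious agent drops any two chores
(EF2X). If all three agents are additive, any one of them can be made agent $0$.

The factor $2$ cannot be lowered, even if it is granted to both additive agents
and the costs of agent $0$ are known in advance.

\begin{theorem}
\label{thm:lower}
For every $K<2$ there is an instance with seven chores, positive additive costs
for agents $1$ and $2$, and a monotone, nonadditive cost function for agent $0$,
with the following property. In every allocation $X$ in which agent $0$ envies
nobody, there are an agent $i\in\{1,2\}$, an agent $j$ and a chore $g\in X_i$
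with
\[
  c_i(X_i)-c_i(X_j)>K\,c_i(g).
\]
\end{theorem}

So the best factor that can be guaranteed to two additive agents who share the
chores with a secretive one is exactly $2$.

In Theorem~\ref{thm:main}, the only agent who may be envied too much is one who
envies nobody. That agent can take on a further chore, and this sometimes
repairs the sixth condition.

\begin{theorem}
\label{thm:exact}
Let three agents have nonnegative additive costs. Let $Y$ consist either of one
cheapest chore of agent $0$, or of chores that cost zero for agent $0$. Suppose
that, for each $i\in\{1,2\}$, at most one chore outside $Y$ costs agent $i$ more
than $c_i(Y)$. Then the instance has an EFX allocation.
\end{theorem}

We do not settle whether every instance with three additive agents has an EFX
allocation.

\subsection{Approach}
\label{subsec:approach}

We look for a partition $(A_1,R,A_2)$ in which agent $i$ can take $A_i$, and in
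which either agent can move to the middle bundle $R$ if agent $0$ takes its
bundle. To keep the two agents from envying each other, we require $A_1$ to be
\emph{heavy} for agent $2$, and $A_2$ to be heavy for agent $1$. Here a set is
heavy for an agent if its cost is at least the agent's maximin value. We call
such a partition a \emph{frame}.

We would like to move chores out of $R$ until neither agent can take another
one. The difficulty is that a chore that is cheap for agent $1$ may be expensive
for agent $2$. When agent $1$ takes it, agent $2$ starts to envy $R$ and has to
give chores back, and then $A_2$ may stop being heavy.

We deal with this in two steps. First we fix a frame whose outer bundles are as
cheap as possible for their owners, subject to one side condition. Minimality
shows that these bundles never have to be broken up, unless there is a partition
that satisfies Theorem~\ref{thm:main} with no loss at all. Then we distribute the
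middle bundle of this frame. Agent $2$ always takes its cheapest available
chores, so its bundle can only shrink when agent $1$ takes a chore from the
middle. The process therefore cannot cycle.

\subsection{Related Work}
\label{subsec:related}

\paragraph{Three agents and chores.}
With an arbitrary number of chores, exact EFX allocations for three additive
agents are known under restrictions on the costs. They exist when two agents
rank the chores alike and when the costs are personalized bi-valued \cite{KMS},
when there are two types of chores \cite{Aziz}, and when the cost matrix has
rank at most two \cite{ZhangRank}. With superadditive costs they need not exist
\cite{CS}.

Among the relaxations, $2$-EFX allocations exist for three subadditive agents
\cite{Afshinmehr} and for any number of additive agents \cite{GargMurhekar}.
That factor multiplies the cost of a whole bundle, whereas ours multiplies the
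cost of a single cheapest chore. The papers closest to Theorem~\ref{thm:main}
concern tEFX, a notion considered for chores by Yin and Mehta \cite{YinMehta}.
Akrami, Chaudhury, Garg, Mehlhorn, and Mehta \cite{Surplus} found allocations in
which each of three additive agents is tEFX or receives at most its proportional
share. Afshinmehr, Ansaripour, Danaei, and Mehlhorn \cite{Afshinmehr} obtained
tEFX for three agents under a bound on the ratio between the costs of chores.
Unlike these two papers, we give no polynomial-time algorithm.

\paragraph{Secretive agents.}
Envy-free divisions that accommodate a secretive agent exist for cake
\cite{Woodall} and for rent \cite{Frick}. Arunachaleswaran, Barman, and Rathi
\cite{ABR} studied the model for indivisible goods and obtained, among other
results, envy-freeness up to one good. We use their model, with chores in place
of goods.

\paragraph{Goods, and the tools we borrow.}
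For goods, EFX allocations exist for three additive agents \cite{CGM}, and also
when some of the three have more general valuations \cite{Simpler,Alkassar}.
Lemma~\ref{lem:resplit} below is the chores form of the local search of Plaut
and Roughgarden \cite{PR}. The maximin value is that of Budish \cite{Budish},
applied to costs as if they were values, and the property in
Lemma~\ref{lem:heavy}(a) is the MMS-feasibility of Akrami et al.\
\cite{Simpler}. Section~\ref{subsec:fill} adapts the familiar argument that
monotone best responses of two players converge \cite{Topkis}. All the facts we
need are proved below.

\paragraph{Organization.}
Section~\ref{sec:preliminaries} fixes notation and proves three basic lemmas.
Sections~\ref{sec:five}, \ref{sec:lower} and~\ref{sec:exact} prove
Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:exact}, in this order.
Section~\ref{sec:discussion} describes what remains open.

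\section{Preliminaries}
\label{sec:preliminaries}

Let $M$ be the finite set of chores. An additive agent $i$ has a cost
$c_i(g)\geq0$ for each chore $g$, and $c_i(S)=\sum_{g\in S}c_i(g)$. We write
$S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$. A \emph{partition} is a
triple of disjoint, possibly empty, bundles with union $M$. An
\emph{allocation} is a partition $(X_0,X_1,X_2)$ in which $X_i$ goes to agent
$i$.

For an additive agent $i$ put
\[
  \tau_i(S)=\max_{g\in S}c_i(S-g),\qquad \tau_i(\varnothing)=0.
\]
The maximum is attained at a cheapest chore of $S$. We have
$\tau_i(S)\leq c_i(S)$. Moreover, $\tau_i(S)$ does not decrease when a chore is
added to $S$, or when a chore of $S$ is replaced by one that costs $i$ at least
as much.

\begin{definition}[Acceptance]
\label{def:accept}
An additive agent $i$ \emph{accepts} a bundle $P$ of a partition if
$\tau_i(P)\leq c_i(Q)$ for both other bundles $Q$. A partition is \emph{exact}
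if, whichever bundle is removed, the other two can be given to agents $1$ and
$2$ so that each accepts its bundle.
\end{definition}

Acceptance always refers to all three bundles, including the removed one. An
allocation to additive agents is EFX if and only if every agent accepts its
bundle, and an agent always accepts a cheapest bundle. An exact partition
satisfies the conclusion of Theorem~\ref{thm:main}.

\begin{lemma}[Positive costs]
\label{lem:positive}
If Theorem~\ref{thm:main} holds for strictly positive costs, then it holds for
nonnegative costs.
\end{lemma}

\begin{proof}
For $r=1,2,\ldots$, add $1/r$ to every cost of both agents and apply the
theorem. This gives a partition and, for each of the three choices of $X_0$, an
assignment and a naming. There are finitely many possibilities for these data,
so one of them occurs for infinitely many $r$. The inequalities
\eqref{eq:k}--\eqref{eq:i0} are weak, so they survive in the limit. \qed
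\end{proof}

From here to the end of Section~\ref{sec:five}, all costs are positive and $i$
denotes agent $1$ or agent $2$.

\begin{lemma}[Resplitting]
\label{lem:resplit}
Let $P$ and $Q$ be disjoint sets with $\tau_i(P)>c_i(Q)$. Then $P\cup Q$ can be
split into two sets $U$ and $V$ with
\[
  \max\{c_i(U),c_i(V)\}<c_i(P),\qquad
  \tau_i(U)\leq c_i(V),\qquad \tau_i(V)\leq c_i(U).
\]
\end{lemma}

\begin{proof}
Let $g$ be a cheapest chore of $P$. Then $c_i(P-g)<c_i(P)$ because $c_i(g)>0$,
and $c_i(Q+g)<c_i(P)$ because $c_i(Q)<c_i(P-g)$. So a split $(U,V)$ that
minimizes $\max\{c_i(U),c_i(V)\}$ satisfies the first inequality. If
$\tau_i(U)>c_i(V)$, the same move applied to $U$ and $V$ would lower the
maximum. Hence $\tau_i(U)\leq c_i(V)$, and in the same way
$\tau_i(V)\leq c_i(U)$. \qed
\end{proof}

\begin{definition}[Heavy sets]
\label{def:heavy}
Let $\mu_i$ be the largest value of $\min\{c_i(P),c_i(Q),c_i(H)\}$ over all
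partitions $(P,Q,H)$. A set $S$ is \emph{heavy for} $i$ if $c_i(S)\geq\mu_i$.
\end{definition}

Every superset of a heavy set is heavy. Part~(b) of the next lemma says that an
agent can disregard a heavy bundle when deciding whether to accept another one.

\begin{lemma}[Heavy bundles]
\label{lem:heavy}
\begin{enumerate}
  \item[(a)] In every partition, a costliest bundle for $i$ is heavy for $i$.
  \item[(b)] Let $(P,Q,H)$ be a partition in which $H$ is heavy for $i$ and
    $\tau_i(P)\leq c_i(Q)$. Then $i$ accepts $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A costliest bundle costs at least $c_i(M)/3$, and $\mu_i\leq c_i(M)/3$.

(b) Suppose that $\tau_i(P)>c_i(H)$, and let $g$ be a cheapest chore of $P$.
Then each of $P-g$, $Q$ and $H+g$ costs strictly more than $c_i(H)\geq\mu_i$.
This contradicts the definition of $\mu_i$. \qed
\end{proof}

\section{Five Conditions and One Transfer}
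\label{sec:five}

\subsection{Frames}
\label{subsec:frames}

\begin{definition}[Frames]
\label{def:frame}
A \emph{frame} is a partition $(A_1,R,A_2)$ in which $A_1$ is heavy for agent
$2$ and $A_2$ is heavy for agent $1$. Its \emph{weight} is
$c_1(A_1)+c_2(A_2)$. The frame is \emph{admissible} if
\begin{equation}
  \tau_i(A_i)\leq c_i(R)
  \label{eq:fits}
\end{equation}
holds for at least one $i\in\{1,2\}$. It is \emph{saturated} if, for both $i=1$
and $i=2$, it satisfies \eqref{eq:fits} and
\begin{equation}
  \tau_i(A_i+g)>c_i(R-g)\qquad\text{for every } g\in R.
  \label{eq:full}
\end{equation}
\end{definition}

Condition \eqref{eq:full} says that moving any chore from $R$ to $A_i$ would
violate \eqref{eq:fits}.

\begin{proposition}
\label{prop:enough}
A saturated frame satisfies the conclusion of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Let $(A_1,R,A_2)$ be saturated. By \eqref{eq:fits} and
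Lemma~\ref{lem:heavy}(b), agent $1$ accepts $A_1$ and agent $2$ accepts $A_2$.
If $X_0=R$, give them these bundles. Then \eqref{eq:k}--\eqref{eq:i0} hold under
either naming.

Now let $X_0=A_i$, and let $k$ be the other agent in $\{1,2\}$. Put $X_i=R$ and
$X_k=A_k$. Agent $k$ accepts its bundle, which is \eqref{eq:k}. For $g\in R$,
condition \eqref{eq:full} gives
\[
  c_i(R-g)<\tau_i(A_i+g)\leq c_i(A_i+g),
\]
which is \eqref{eq:i0}.

Suppose that \eqref{eq:ik} fails, so that $c_i(R-g)>c_i(A_k)$ for some $g\in R$.
Let $f$ be a cheapest chore of $A_i+g$ for agent $i$, and consider the partition
\[
  \bigl((A_i+g)-f,\ R-g,\ A_k+f\bigr).
\]
Its first bundle costs $\tau_i(A_i+g)>c_i(R-g)$. So all three bundles cost agent
$i$ strictly more than $c_i(A_k)$. Since $c_i(A_k)\geq\mu_i$, this contradicts
the definition of $\mu_i$. \qed
\end{proof}

\subsection{A Frame of Minimum Weight}
\label{subsec:minimum}

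\begin{lemma}
\label{lem:exists}
There is an admissible frame.
\end{lemma}

\begin{proof}
Take a partition that attains $\mu_2$, so that all its bundles are heavy for
agent $2$. Name them so that $c_1(A_1)\leq c_1(R)\leq c_1(A_2)$. Then $A_2$ is
heavy for agent $1$ by Lemma~\ref{lem:heavy}(a), and \eqref{eq:fits} holds for
$i=1$. \qed
\end{proof}

For the rest of this section, fix an admissible frame $(B_1,F,B_2)$ of minimum
weight. The next lemma is the main step of the proof. It shows that, as long as
one agent satisfies \eqref{eq:fits}, the other can satisfy it too by keeping
just its bundle from this frame.

\begin{lemma}[Minimal bundles suffice]
\label{lem:key}
Suppose that there is no exact partition.
\begin{enumerate}
  \item[(a)] If $(A_1,R,B_2)$ is a partition with $A_1\supseteq B_1$ and
    $\tau_1(A_1)\leq c_1(R)$, then $\tau_2(B_2)\leq c_2(R)$.
  \item[(b)] If $(B_1,R,A_2)$ is a partition with $A_2\supseteq B_2$ and
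    $\tau_2(A_2)\leq c_2(R)$, then $\tau_1(B_1)\leq c_1(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Definitions~\ref{def:accept} and~\ref{def:frame} are symmetric in the two
agents, so it is enough to prove (a). Suppose that $\tau_2(B_2)>c_2(R)$. By
Lemma~\ref{lem:resplit} we can split $B_2\cup R$ into $U$ and $V$ with
\begin{equation}
  \max\{c_2(U),c_2(V)\}<c_2(B_2),\quad
  \tau_2(U)\leq c_2(V),\quad \tau_2(V)\leq c_2(U).
  \label{eq:UV}
\end{equation}
Name the two sets so that $c_1(U)\leq c_1(V)$. We show that the partition
$(A_1,U,V)$ is exact.

First, $V$ is not heavy for agent $1$. Otherwise
$(B_1,\,M\setminus(B_1\cup V),\,V)$ would be a frame. Its middle bundle contains
$U$, so by \eqref{eq:UV} it would satisfy \eqref{eq:fits} for agent $2$ and be
admissible. Again by \eqref{eq:UV}, its weight would be smaller than that of
$(B_1,F,B_2)$, which is impossible. Hence
\[
  c_1(U)\leq c_1(V)<\mu_1\leq c_1(B_2).
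\]

Next consider agent $1$. By Lemma~\ref{lem:heavy}(a), the costliest of the three
bundles is $A_1$. So $U$ is a cheapest bundle, and agent $1$ accepts it. By
additivity,
\[
  c_1(U)=c_1(R)+c_1(B_2)-c_1(V)>c_1(R)\geq\tau_1(A_1),
\]
so agent $1$ accepts $A_1$ as well.

Finally, $A_1$ is heavy for agent $2$, because it contains $B_1$. By
\eqref{eq:UV} and Lemma~\ref{lem:heavy}(b), agent $2$ accepts both $U$ and $V$.

If $A_1$ is removed, give $U$ to agent $1$ and $V$ to agent $2$. If one of $U$
and $V$ is removed, give the other to agent $2$ and $A_1$ to agent $1$. Thus
$(A_1,U,V)$ is exact, contrary to the assumption. \qed
\end{proof}

\subsection{Distributing the Middle Bundle}
\label{subsec:fill}

Fix an ordering of the chores of $F$ by nondecreasing cost for agent $2$. We let
agent $1$ take a set $S\subseteq F$, and agent $2$ responds by taking as many of
its cheapest remaining chores as it can. Formally, let $T(S)$ be the longest
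initial segment $T$ of $F\setminus S$ with
\begin{equation}
  \tau_2(B_2\cup T)\leq c_2\bigl(F\setminus(S\cup T)\bigr),
  \label{eq:response}
\end{equation}
and let $T(S)=\varnothing$ if no initial segment satisfies \eqref{eq:response}.
Put
\[
  A_1(S)=B_1\cup S,\qquad
  R(S)=F\setminus\bigl(S\cup T(S)\bigr),\qquad
  A_2(S)=B_2\cup T(S).
\]
For every $S\subseteq F$, the partition $(A_1(S),R(S),A_2(S))$ is a frame.

\begin{lemma}[Responses of agent 2]
\label{lem:response}
For every $S\subseteq F$ and every $g\in R(S)$,
\begin{enumerate}
  \item[(a)] $\tau_2(A_2(S)+g)>c_2(R(S)-g)$, and
  \item[(b)] $R(S+g)\supseteq R(S)-g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $e$ be the first chore of $R(S)$ in the ordering. Then $T(S)+e$ is an
initial segment of $F\setminus S$ that is longer than $T(S)$, so it violates
\eqref{eq:response}. This is the claim for $g=e$. Any other $g\in R(S)$ has
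$c_2(g)\geq c_2(e)$. Replacing $e$ by $g$ therefore neither decreases the left
side nor increases the right side.

(b) Since $g\notin T(S)$, both $T(S)$ and $T(S+g)$ are initial segments of
$F\setminus(S+g)$. It suffices to show that $T(S+g)$ is not the longer one.
Suppose it is. Then it contains $T(S)+h$ for some $h\in R(S)$. Being nonempty,
it satisfies \eqref{eq:response} with $S+g$ in place of $S$. Hence
\[
  \tau_2(A_2(S)+h)\leq\tau_2(A_2(S+g))\leq c_2(R(S+g))\leq c_2(R(S)-h),
\]
which contradicts (a). \qed
\end{proof}

\begin{proposition}
\label{prop:saturated}
If there is no exact partition, then there is a saturated frame.
\end{proposition}

\begin{proof}
Call $S\subseteq F$ \emph{feasible} if $\tau_1(A_1(S))\leq c_1(R(S))$.

The empty set is feasible. Indeed, if
$\tau_2(A_2(\varnothing))\leq c_2(R(\varnothing))$, this follows from
Lemma~\ref{lem:key}(b). Otherwise $T(\varnothing)=\varnothing$, so the frame
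given by $S=\varnothing$ is $(B_1,F,B_2)$. It is admissible and violates
\eqref{eq:fits} for agent $2$, so it satisfies \eqref{eq:fits} for agent $1$.

Let $S$ be a feasible set of maximum size. We claim that the frame
$(A_1(S),R(S),A_2(S))$ is saturated.

For agent $1$, condition \eqref{eq:fits} is the feasibility of $S$. If
$g\in R(S)$, then $S+g$ is not feasible, so Lemma~\ref{lem:response}(b) gives
\[
  \tau_1(A_1(S)+g)>c_1(R(S+g))\geq c_1(R(S)-g).
\]
This is \eqref{eq:full}.

For agent $2$, condition \eqref{eq:fits} follows from \eqref{eq:response} if
$T(S)\neq\varnothing$, and from Lemma~\ref{lem:key}(a) if $T(S)=\varnothing$.
Condition \eqref{eq:full} is Lemma~\ref{lem:response}(a). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:positive} we may assume that all costs are positive. If there
is an exact partition, it has the required property. If not,
Proposition~\ref{prop:saturated} provides a saturated frame, and
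Proposition~\ref{prop:enough} applies. \qed
\end{proof}

\section{The Factor Two Is Optimal}
\label{sec:lower}

Given $K<2$, choose an integer $t\geq6$ with $K<2-5/t$. There are three
\emph{large} chores $p,u,v$, two $x$-chores and two $y$-chores. The costs of
agents $1$ and $2$ are in Table~\ref{tab:lower}.

\begin{table}[ht]
  \centering
  \caption{The additive costs in the proof of Theorem~\ref{thm:lower}.}
  \label{tab:lower}
  \setlength{\tabcolsep}{7pt}
  \begin{tabular}{@{}lccccccc@{}}
    \toprule
    & $p$ & $u$ & $v$ & $x$ & $x'$ & $y$ & $y'$ \\
    \midrule
    Agent 1 & $t^2-t+3$ & $t^2$ & $t^2$ & $1$ & $1$ & $t$ & $t$ \\
    Agent 2 & $t^2-t+3$ & $t^2$ & $t^2$ & $t$ & $t$ & $1$ & $1$ \\
    \bottomrule
  \end{tabular}
\end{table}

Call a set \emph{mixed} if it contains $p$, an $x$-chore and a $y$-chore. Agent
$0$ has the monotone cost function
\[
  c_0(S)=2\,|S\cap\{p\}|+3\,|S\cap\{u,v\}|+
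  \begin{cases}2&\text{if $S$ is mixed,}\\0&\text{otherwise.}\end{cases}
\]
The instance is unchanged if we exchange agents $1$ and $2$ and, at the same
time, the $x$-chores and the $y$-chores.

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $X$ be an allocation in which agent $0$ envies nobody. It suffices to find
$i\in\{1,2\}$, an agent $j$ and $g\in X_i$ with
\begin{equation}
  c_i(X_i)-c_i(X_j)\geq(2-5/t)\,c_i(g).
  \label{eq:gap}
\end{equation}

\emph{Case 1: some bundle contains no large chore.}
That bundle costs agent $0$ nothing, so $X_0$ contains no large chore either.
Hence some $i\in\{1,2\}$ holds at least two large chores, and
\[
  c_i(X_i)-c_i(X_0)\geq(2t^2-t+3)-(2t+2)>(2-5/t)\,t^2 .
\]
No chore costs more than $t^2$, so \eqref{eq:gap} holds for every $g\in X_i$.

In the remaining cases each bundle contains exactly one large chore. Let $P$ be
the bundle that contains $p$. The other two bundles cost $3$ for agent $0$.

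\emph{Case 2: $P$ is mixed.}
Then $c_0(P)=4$, so agent $0$ does not hold $P$. By symmetry assume $X_1=P$. We
have $c_1(P)\geq t^2+4$. At most one $x$-chore and at most one $y$-chore lie
outside $P$, so one of the other bundles costs agent $1$ at most $t^2+1$. The
difference is at least $3$, and \eqref{eq:gap} holds with an $x$-chore as $g$.

\emph{Case 3: $P$ is not mixed.}
Then $c_0(P)=2$, so $X_0=P$. By symmetry assume that $P$ contains no $y$-chore,
so that $c_1(X_0)\leq t^2-t+5$. If $X_1$ contains an $x$-chore, then
$c_1(X_1)-c_1(X_0)\geq t-4\geq2$. If $X_1$ contains a $y$-chore, then
$c_1(X_1)-c_1(X_0)\geq2t-5$. Either way \eqref{eq:gap} holds with that chore as
$g$. Otherwise $X_1$ is $\{u\}$ or $\{v\}$, and $X_2$ contains the other of
these two chores and both $y$-chores. Then $c_2(X_2)-c_2(X_1)\geq2$, and
\eqref{eq:gap} holds for $i=2$ with a $y$-chore as $g$. \qed
\end{proof}

\begin{remark}
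\label{rem:efx}
This instance does have an EFX allocation, namely $X_0=\{p,x,y\}$,
$X_1=\{u,x'\}$, $X_2=\{v,y'\}$. In it, agent $0$ is the only one who envies.
\end{remark}

\section{All Six Conditions}
\label{sec:exact}

\begin{proof}[of Theorem~\ref{thm:exact}]
Apply Theorem~\ref{thm:main} to $M\setminus Y$. Let $X_0$ be a cheapest bundle
for agent $0$, and let $X_i$ and $X_k$ be as in that theorem. We show that
adding $Y$ to $X_0$ gives an EFX allocation of $M$.

For either kind of set $Y$ we have $\tau_0(X_0\cup Y)\leq c_0(X_0)$, so agent
$0$ accepts its bundle. Agent $k$ accepts its bundle by \eqref{eq:k}, and agent
$i$ is EFX towards $k$ by \eqref{eq:ik}. It remains to compare $X_i$ with
$X_0\cup Y$. If $|X_i|\leq1$, then $\tau_i(X_i)=0$. Otherwise let $g$ be a
cheapest chore of $X_i$ for agent $i$. The hypothesis gives $c_i(g)\leq c_i(Y)$,
and by \eqref{eq:i0},
\[
  \tau_i(X_i)=c_i(X_i-g)\leq c_i(X_0)+c_i(g)\leq c_i(X_0\cup Y).
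\]
So agent $i$ accepts its bundle too. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{The sixth condition.}
The existence of EFX allocations for three additive agents remains open. By the
reduction in \cite{Zhang}, in a smallest counterexample a cheapest chore of one
agent is cheapest for neither of the others. By Theorem~\ref{thm:exact}, it is
also not among the two costliest chores of both of them.
Theorem~\ref{thm:lower} limits the form that an existence proof can take. A
proof that assumes only monotonicity for one agent must sometimes let that agent
envy, as in Remark~\ref{rem:efx}. In particular, it cannot form the bundles from
the costs of the other two agents alone.

\paragraph{More agents, and algorithms.}
For $n\geq4$ additive agents, EFX can fail \cite{HeTao}, and we do not know
whether the factor $2$ can be achieved, with or without a secretive agent. Our
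proof uses twice that only two agents have known costs. In Lemma~\ref{lem:key}
a bundle has to be heavy for just one other agent, and in
Lemma~\ref{lem:response} just one agent responds. We also do not know whether
the partition of Theorem~\ref{thm:main} can be found in polynomial time. The
construction of Section~\ref{subsec:fill} adds at most $|M|$ chores one at a
time, but it starts from a frame of minimum weight, which is defined through
maximin values.

\end{document}
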